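# Lipschitz Constant Times Latent Dimension: The Admissibility Threshold of Autoencoders in Anomaly Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

Reconstruction-based anomaly detection presumes that an autoencoder fitted to normal data will fail to reconstruct anomalies. A bottleneck and a Lipschitz constraint are used to enforce this, but it has not been known when they succeed. In this work, we show that for autoencoders with $k$ latent coordinates and a $K$-Lipschitz reconstruction map, the answer is governed by the product $Kk$. If anomalies vary in $m$ directions and $Kk<m$, every such autoencoder leaves a fraction $1-Kk/m$ of this variation unreconstructed, however close the anomalies are to normal data. Conversely, suppose that $K$ and $k$ exceed universal constants and $Kk$ exceeds a constant multiple of $m$. Then every distribution of doubling dimension $m$, in any ambient dimension, is reconstructed with relative error exponentially small in $k$. With enough latent coordinates for the normal data, this is achieved by an exact minimizer of the training objective. We prove that the exponent is optimal up to a constant factor, and that the Wasserstein objective has the same threshold under Gaussian corruption.

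## 1 INTRODUCTION

An autoencoder detects anomalies by flagging inputs that it reconstructs poorly. Training only asks it to reconstruct normal data well, so the failure on anomalies must come from the hypothesis space. Kim et al. (2020) formalized the desired behavior as *admissibility*: every optimizer for normal data should have a larger objective value on abnormal data. They proved admissibility for $K$-Lipschitz autoencoders with $K<1$, when the anomalies are sufficiently distant.

A contraction has only one fixed point, so this guarantee does not cover autoencoders that fit the normal data. It also makes no use of the bottleneck. In the regime $K>1$, the concern is the *identity shortcut* (You et al., 2022), in which the model reconstructs normal and abnormal inputs alike. The basic question is which Lipschitz constants and latent dimensions exclude the shortcut.

In this work, we answer this question up to universal constants. The threshold lies where $Kk$ is comparable to the intrinsic dimension $m$ of the anomalies, and the condition $K<1$ is the case $k=m$ of the condition $Kk<m$. The harder direction is that nothing more can be guaranteed. If the encoder and decoder are constrained separately, a shortcut needs a Lipschitz constant exponential in $m/k$. When their composition is constrained, as in Kim et al. (2020), we show that a constant linear in $m/k$ suffices. Our contributions are as follows.

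- We determine the admissibility margin on both sides of the threshold. It falls from a constant fraction of the anomaly size to a fraction $(Kk/m)^{-\Theta(k)}$. (Sections 3.1 and 3.2)
- We prove detection guarantees for every autoencoder in the class, for both the reconstruction and the Wasserstein objective. (Section 3.3)
- We construct the shortcut for arbitrary distributions of bounded intrinsic dimension. It can be added to a given autoencoder without increasing the error at any input. (Section 3.4)
- We show that every compact doubling set is reconstructed exactly with a universal Lipschitz constant. Hence no realizability assumption on the normal data is needed. (Section 3.4)

Section 2 reviews related works, Section 3 states the results, and Section 4 gives examples. The proofs are in Appendix A.

## 2 RELATED WORKS

Autoencoders are known to reconstruct some anomalies. Bouman and Heskes (2025) exhibited perfect reconstruction far from the training data, and Yamaç et al. (2026) explained such failures through unions of subspaces. Cai et al. (2024) argued that a small latent dimension excludes the exact identity map. These works do not identify a threshold for approximate reconstruction.

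Topological limits of autoencoders were studied by Batson et al. (2021) and Kvalheim and Sontag (2024). The latter reconstruct a $k$-dimensional manifold through $\mathbb R^k$ outside a set of small measure, and observe that a Lipschitz bound limits how small that set can be. We quantify the trade-off when the data dimension is larger than $k$. Our use of the Borsuk–Ulam theorem follows DeVore et al. (1989).

The closest quantitative theory is that of stable manifold widths (Cohen et al., 2022). There the encoder and decoder are each Lipschitz, and the attainable error is governed by metric entropy. Cohen et al. note that a Lipschitz composition is a weaker requirement. Our results show that it obeys a different law. The two requirements also differ for exact reconstruction. Some compact doubling subsets of Hilbert space have no bi-Lipschitz embedding in any $\mathbb R^k$ (OpenAI, 2026), whereas the bounds in Theorem 5 do not depend on the ambient dimension.

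Our construction draws on random projections of doubling sets (Indyk and Naor, 2007), random ball partitions (Charikar et al., 1998), and their combination in hashing (Andoni and Indyk, 2006). Keeping the points that are padded at all scales is an idea of Mendel and Naor (2007). The gluing is of Whitney type, as in Lee and Naor (2005). Lemma 8 is a local form of Kirszbraun's theorem, in the spirit of its convex-analytic proofs (Reich and Simons, 2005; Azagra et al., 2021). Lemma 7 combines Gaussian interpolation with inf-convolution (Lasry and Lions, 1986) and a discrete form of stochastic localization (Eldan, 2013).

## 3 MAIN RESULTS

Data lie in $\mathbb R^d$ with the Euclidean norm, and all distributions have finite first moments. Normal and abnormal data are $X^{(0)}\sim\mathbb P^{(0)}$ and $X^{(1)}\sim\mathbb P^{(1)}$. We write $h\#\mathbb P$ for the push-forward and $W_1$ for the 1-Wasserstein distance. The letters $C$ and $c$ denote positive universal constants, which may differ between statements.

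### 3.1 Formulation

**Definition 1.** *The class $\mathcal H(K,k)$ consists of all $K$-Lipschitz maps $h=g\circ f$, where the encoder $f:\mathbb R^d\to\mathbb R^k$ and the decoder $g:\mathbb R^k\to\mathbb R^d$ are continuous.*

The anomaly score is $e_h(x):=|x-h(x)|$. We consider the reconstruction objective and the Wasserstein objective of Kim et al. (2020),
$$T_R(\mathbb P,h):=\int e_h\,d\mathbb P,\qquad T_W(\mathbb P,h):=W_1(\mathbb P,h\#\mathbb P).$$
They satisfy $T_W\le T_R$.

**Definition 2.** *For $T=T_R$ or $T_W$, the admissibility margin $\Delta_R$ or $\Delta_W$ is the infimum of $T(\mathbb P^{(1)},h)-T(\mathbb P^{(0)},h)$ over all minimizers $h$ of $T(\mathbb P^{(0)},\cdot)$ in $\mathcal H(K,k)$.*

A positive margin implies admissibility. We next need one notion that bounds intrinsic dimension from above and one that bounds it from below. A set has *doubling dimension at most $m$*, where $m\ge1$, if for every $r>0$ each of its subsets of diameter at most $2r$ is covered by at most $2^m$ sets of diameter at most $r$. For example, $\mathbb R^m$ has doubling dimension at most $4m$.

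**Definition 3.** *A distribution is $m$-diffuse if it is a mixture of uniform distributions on $m$-dimensional Euclidean balls. Write $X=U+\xi$, where $U$ is the center of the random ball, and let $R$ be its radius. The size of the mixture is $\mathbb E|\xi|$.*

The center, radius and orientation may depend on each other arbitrarily. An isotropic Gaussian is a mixture of uniform distributions on balls. Thus an image with Gaussian noise on $m$ pixels, at a location that may depend on the image, is $m$-diffuse.

### 3.2 The Admissibility Threshold

**Theorem 1.** *Let $\mathbb P^{(0)}$ have compact support $S$ of doubling dimension at most $m_0$, where $m_0\ge2$. Let $K\ge C$ and $k\ge Cm_0\log m_0$. Then both objectives attain the minimum $0$ on normal data, and the following hold.*

*(a) If $\mathbb P^{(1)}$ is $m$-diffuse with $m>k$, then*
$$\Delta_R\ \ge\ \max\Big\{1-\frac{Kk}{m},\ \Big(2+\frac{Kk}{m}\Big)^{-Ck}\Big\}\,\mathbb E|\xi|.$$

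*(b) If the support of $\mathbb P^{(1)}$ has doubling dimension at most $m$ and $Kk\ge Cm$, then*
$$\Delta_W\le\Delta_R\ \le\ \Big(\frac{Kk}{\max(m,k)}\Big)^{-ck}\,\mathbb E\operatorname{dist}(X^{(1)},S).$$

*(c) If $X^{(1)}=U+\sigma Z$, where $Z\sim N(0,I_d)$ is independent of $U$, then*
$$\Delta_W\ \ge\ \big(1-14(Kk/d)^{1/3}\big)\,\sigma\sqrt d .$$

That is, below the threshold every optimizer fits the normal data exactly and detects anomalies of arbitrarily small size. Above it, some optimizer nearly erases the anomaly scores. For diffuse anomalies the margin then remains positive, but it is exponentially small. When the two notions of dimension agree up to a constant factor, so do the exponents in (a) and (b).

### 3.3 Guarantees for Every Autoencoder

The lower bounds do not depend on training. Finite samples, contamination and imperfect optimization therefore affect them only through the error on normal data.

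**Theorem 2.** *Let $X=U+\xi$ be $m$-diffuse and let $h\in\mathcal H(K,k)$ with $K>0$ and $1\le k<m$. Then*
$$\mathbb E\,e_h(X)\ge(1-Kk/m)\,\mathbb E|\xi|,\tag{1}$$
$$\Pr\big(e_h(X)\le R/2\big)\le 2^k e^{-m/(4K+2)},\tag{2}$$
$$\Pr\big(e_h(X)>R/8\big)\ge(2+Kk/m)^{-64k}.\tag{3}$$

A large reconstruction error need not make $T_W$ large, since $h$ could move points while preserving their distribution. The next theorem excludes this.

**Theorem 3.** *Let $\mathbb P$ be the convolution of any distribution with $N(0,\sigma^2I_d)$. For $K,k\ge1$ and every $h\in\mathcal H(K,k)$,*
$$T_W(\mathbb P,h)\ge\big(1-14(Kk/d)^{1/3}\big)\,\sigma\sqrt d.$$

### 3.4 The Identity Shortcut

The following theorem is the main construction.

**Theorem 4.** *Let $h_0\in\mathcal H(K_0,k_0)$, and let the support of $\mathbb P$ have doubling dimension at most $m$. Suppose that*
$$K\ge C(1+K_0),\qquad k\ge\max(2k_0,20),\qquad \lambda:=\frac{Kk}{\max(m,k)}\ge C.$$
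*Then there is $h\in\mathcal H(K,k)$ such that*
$$e_h(x)\le e_{h_0}(x)\ \text{ for all }x\in\mathbb R^d,\qquad T_R(\mathbb P,h)\le\lambda^{-ck}\,T_R(\mathbb P,h_0).$$

Thus no loss that increases with the reconstruction errors prefers $h_0$ to $h$, whatever the training set. The last ingredient supplies an $h_0$ that is exact on normal data.

**Theorem 5.** *Let $S\subset\mathbb R^d$ be compact with doubling dimension at most $m$, where $m\ge2$. There is $h\in\mathcal H(C,k)$ with $k\le Cm\log m$ such that $h(x)=x$ on $S$.*

## 4 EXAMPLES

**Example 1 (Gaussian corruption).** In Theorem 1, let $k<d$ and $X^{(1)}=X^{(0)}+\sigma Z$, with any $\sigma>0$. If $Kk\le cd$, both margins are at least $\sigma\sqrt d/2$. If $Kk\ge Cd$, then
$$\Delta_W\le\Delta_R=(Kk/d)^{-\Theta(k)}\,\sigma\sqrt d.$$

The theorem of Kim et al. (2020) does not apply to small $\sigma$. It assumes $K<1$ and $T_W(\mathbb P^{(0)},h)<\frac{1-K}2W_1(\mathbb P^{(0)},\mathbb P^{(1)})$. For the fixed point $a$ of $h$, the triangle inequality gives $T_W(\mathbb P^{(0)},h)\ge(1-K)\mathbb E|X^{(0)}-a|$. The corruption must therefore exceed twice the spread $s_0:=\min_a\mathbb E|X^{(0)}-a|$ of the normal data.

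**Example 2 (Narrow bottlenecks).** Let the normal support have doubling dimension at most $m_0$, and let the anomalies be $m$-diffuse. Suppose that $K,k\ge C$ and
$$Cm_0\le Kk\le m/2.$$
Theorem 4 with a constant $h_0$ gives an autoencoder with normal loss at most $e^{-k}s_0$. By (1), every autoencoder in the class has abnormal loss at least $\mathbb E|\xi|/2$. Detection is therefore possible even when $k$ is far below $m_0$.

**Example 3 (Separate constraints).** Let $X$ be uniform on the unit ball of $\mathbb R^m$, and suppose that $\operatorname{Lip}(f)\operatorname{Lip}(g)\le K$. The reconstructions are covered by $(1+8K)^k$ balls of radius $1/4$, so
$$\Pr(e_h(X)\le1/4)\le(1+8K)^k2^{-m}.$$
A shortcut now needs $K$ to be at least of order $2^{m/k}$. Under Definition 1, $K=Cm/k$ suffices for $20\le k\le m$.

## 5 CONCLUSION

For Lipschitz autoencoders with a bottleneck, the admissibility margin collapses when $Kk$ passes the intrinsic dimension of the anomalies. We locate this threshold up to a universal factor, and our constants are not optimized. The detection guarantees cover all continuous architectures and training procedures. The shortcut is an existence result: it limits what the hypothesis space can guarantee, and makes no claim about network size or the minimizer found by gradient descent.

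## APPENDIX A: PROOFS

### A.1 Proof of Theorem 2

**Lemma 6.** *If $h\in\mathcal H(K,k)$, then $\nabla h$ has rank at most $k$ wherever it exists. In particular, its nuclear norm is at most $Kk$.*

*Proof.* Suppose that $\nabla h(x)$ is injective on a subspace of dimension $k+1$. For each $r>0$, the Borsuk–Ulam theorem gives $v$ in this subspace with $|v|=r$ and $f(x+v)=f(x-v)$. Then $0=h(x+v)-h(x-v)=2\nabla h(x)v+o(r)$, a contradiction. ∎

Condition on the ball, and write it as $U+R\iota D$, where $D$ is the unit ball of $\mathbb R^m$ and $\iota$ is a linear isometry. The map $\tilde h(v)=\iota^\top(h(U+R\iota v)-U)/R$ belongs to $\mathcal H(K,k)$ on $\mathbb R^m$, and $Re_{\tilde h}(v)\le e_h(U+R\iota v)$. We may therefore assume that $d=m$ and $X$ is uniform on $D$. Put $u(x)=x-h(x)$.

*Proof of (1).* Lemma 6 gives $\operatorname{div}u\ge m-Kk$ almost everywhere. Integrating by parts,
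$$\mathbb E|u(X)|\ge\mathbb E\langle X/|X|,u(X)\rangle=\mathbb E[(1-|X|)\operatorname{div}u(X)]\ge\frac{m-Kk}{m+1}.$$
Since $\mathbb E|X|=m/(m+1)$, this is (1).

*Proof of (2).* Let $s=1/(2K)$ and $F(x)=x+su(x)=(1+s)x-sh(x)$. The map $F$ is injective, and $|\det\nabla F|\ge2^{-k}(1+s)^m$ by Lemma 6. It sends $\{x\in D:|u(x)|\le1/2\}$ into $(1+s/2)D$. By the area formula, this set has probability at most
$$2^k\Big(\frac{1+s/2}{1+s}\Big)^m\le2^ke^{-m/(4K+2)}.$$

*Proof of (3).* Projecting the output onto $D$ does not increase errors on $D$, so assume that $h$ takes values in $D$. Put
$$\Lambda=2+Kk/m,\qquad s=16(k/m)\log\Lambda,\qquad p=\Pr(|u(X)|>1/8).$$

Suppose first that $s\le1/4$, and let $F=(1-s)\mathrm{id}+sh$. Since $1+2sK\le32\Lambda^2\le\Lambda^8$,
$$|\det\nabla F|\le e^{-sm}(1+2sK)^k\le e^{-sm/2}.$$
Let $t=1-2s\ge1/2$. For $y\in tD$, the map $x\mapsto(y-sh(x))/(1-s)$ sends $D$ into itself. Brouwer's theorem gives $x\in D$ with $F(x)=y$, that is, $x=y+su(x)$. Either $|x|\le t+s/8$ or $|u(x)|>1/8$. The area formula yields
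$$t^m\le e^{-sm/2}\big((t+s/8)^m+p\big).$$
As $sm\ge11$, we obtain $p\ge t^m(e^{sm/2}-e^{sm/4})\ge t^m\ge e^{-4sm}=\Lambda^{-64k}$.

Suppose now that $s>1/4$, so that $K\le64\Lambda^2$. Take a sphere centered at $0$, of radius $t\in[1/2,1]$, in a subspace of dimension $k+1$. By the Borsuk–Ulam theorem it contains $x$ with $h(x)=h(-x)$, and one of $\pm x$ has error at least $t$. Within distance $t/(2K+2)$ of that point, the error is at least $1/4$. By the volume bound on covering numbers, this cap has normalized measure at least $(4K+5)^{-k-1}$. Averaging over subspaces and radii gives
$$p\ge\tfrac12(4K+5)^{-k-1}\ge\Lambda^{-64k}.\qquad∎$$

### A.2 Proof of Theorem 3

We write $I$ for mutual information and $\operatorname{Ent}$ for differential entropy.

**Lemma 7.** *Let $H:\mathbb R^d\to\mathbb R^d$ be Lipschitz, with $\nabla H$ of nuclear norm at most $M>0$ almost everywhere. For independent standard Gaussians $Z,N$ and $Y=H(Z)+N$, we have $I(Z;Y)\le18\sqrt{dM}$.*

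*Proof.* Let $V,Z'$ be further independent standard Gaussians, and put $\Theta=Z+V$ and $\Theta'=Z'+V$. We first show that
$$I(\Theta;Y)\le\sqrt{8dM}.\tag{4}$$
Since $I(\Theta;Y)\le I(\Theta;Z)=\frac d2\log2$, we may assume $M\le d/2$.

Let $\psi$ be the log-density of $(\Theta,Y)$. This vector is a mixture of Gaussians with identity covariance. Hence $\psi+|\cdot|^2/2$ is convex, $\psi$ has at most quadratic growth, and $\mathbb E|\nabla\psi(\Theta,Y)|^2\le2d$. The pair $(\Theta',Y)$ has the product of the marginal laws, so nonnegativity of relative entropy gives
$$I(\Theta;Y)\le\mathbb E\psi(\Theta,Y)-\mathbb E\psi(\Theta',Y).$$

For $0<\tau\le1/2$, let $\psi_\tau(v)=\inf_w\{\psi(w)+|v-w|^2/(2\tau)\}$. The convexity above implies
$$\psi-\tau|\nabla\psi|^2\le\psi_\tau\le\psi.$$
Moreover, $\psi_\tau-|\cdot|^2/(2\tau)$ is concave and $\psi_\tau+|\cdot|^2/(2-2\tau)$ is convex. Thus $\nabla\psi_\tau$ is $1/\tau$-Lipschitz.

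With $Z_t=tZ+\sqrt{1-t^2}Z'$, Gaussian integration by parts gives
$$\frac{d}{dt}\mathbb E\psi_\tau(Z_t+V,Y)=\mathbb E\operatorname{tr}\big(\nabla^2_{\theta y}\psi_\tau(Z_t+V,Y)\,\nabla H(Z)\big)\le M/\tau.$$
This is justified by first mollifying $\psi_\tau$, which preserves the Hessian bound, and passing to the limit after integrating over $t\in[0,1]$. We conclude that $I(\Theta;Y)\le2d\tau+M/\tau$. Taking $\tau=\sqrt{M/(2d)}$ proves (4).

Now reveal $\Theta_j=Z+2^{-j/2}V_j$ for $j=0,1,\dots$, with independent standard Gaussians $V_j$. Given $\Theta_{<j}$, the vector $Z$ is Gaussian with covariance $2^{-j}I_d$. Rescaling and applying (4) gives
$$I(\Theta_j;Y\mid\Theta_{<j})\le2^{-j/4}\sqrt{8dM}.$$
The Gaussian channel bound gives $I(Z;Y\mid\Theta_{<j})\le\frac12\operatorname{Lip}(H)^2d\,2^{-j}\to0$. The chain rule completes the proof, because $\sqrt8/(1-2^{-1/4})<18$. ∎

To prove the theorem, write $X=U+\sigma Z\sim\mathbb P$ and assume $\lambda:=Kk/d\le1$. Let $\varepsilon=4\lambda^{1/3}$. Couple $X'\sim\mathbb P$ optimally with $h(X)$, and let $Y=h(X)+\varepsilon\sigma N$ with an independent standard Gaussian $N$.

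Lemmas 6 and 7 give $I(Z;Y\mid U)\le18d\sqrt{\lambda/\varepsilon}=9d\lambda^{1/3}$. By data processing and the chain rule,
$$\begin{aligned}\operatorname{Ent}(X')-\operatorname{Ent}(X'-Y)&\le I(X';Y)\le I(h(X);Y)\\&=I(U;Y)+I(Z;Y\mid U)\\&\le I(U;X)+9d\lambda^{1/3}.\end{aligned}$$
Here $I(U;X)=\operatorname{Ent}(X)-\operatorname{Ent}(\sigma Z)$, and $\operatorname{Ent}(X)=\operatorname{Ent}(X')$ is finite. Therefore
$$\operatorname{Ent}(X'-Y)\ge\tfrac d2\log(2\pi e\sigma^2)-9d\lambda^{1/3}.$$

Put $w=\mathbb E|X'-Y|$. Comparison with the density proportional to $e^{-d|x|/w}$, followed by Stirling's bounds, gives
$$\operatorname{Ent}(X'-Y)\le d+\log\frac{\pi^{d/2}\,d!\,(w/d)^d}{\Gamma(d/2+1)}\le\frac d2\log\frac{2\pi ew^2}{d}+\frac12.$$
Hence $w\ge\sigma\sqrt d\,(1-9\lambda^{1/3}-1/(2d))$. The theorem follows from $w\le T_W(\mathbb P,h)+\varepsilon\sigma\sqrt d$ and $1/d\le\lambda^{1/3}$. ∎

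### A.3 Local Autoencoders

The first lemma turns a coarse correspondence into a Lipschitz map, with no dependence on dimension.

**Lemma 8.** *Let $\alpha,\beta>0$, and let $(a_j,z_j)$ be finitely many pairs of points in two Euclidean spaces such that $|a_i-a_j|\le8\alpha$ implies $|z_i-z_j|\le\beta$. On the union of the open balls $B(a_j,\alpha)$, there is a locally $(\beta/\alpha)$-Lipschitz map $\Gamma$ such that $|\Gamma(y)-z_j|\le\beta$ whenever $|y-a_j|<\alpha$.*

*Proof.* Rescale so that $\alpha=\beta=1$. For a probability vector $w$, write $\bar a=\sum w_ja_j$, $\bar z=\sum w_jz_j$, and
$$E_y(w)=|\bar a-y|^2+\sum_jw_j|a_j-y|^2+|\bar z|^2-\sum_jw_j|z_j|^2.$$
Minimize this convex function over the $w$ supported on $J(y)=\{j:|a_j-y|\le4\}$, and set $\Gamma(y)=\bar z$. The points $z_j$ with $j\in J(y)$ have diameter at most $1$, which gives the approximation claim.

We show that the minimizer is supported where $|a_j-y|<7/2$. Choose $i$ with $|a_i-y|<1$, and put $v=\bar a-y$. The last two terms of $E_y$ sum to minus a variance, which is at most $1/2$. Comparison with the point mass at $i$ gives $2|v|^2-1/2<2$, so $|v|<1.12$. Up to a term independent of $j$, the derivative of $E_y$ in $w_j$ is
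$$|a_j-y+v|^2-|z_j-\bar z|^2.$$
If $w_j>0$, this is at most its value at $i$. Thus $|a_j-y|<1.12+\sqrt{2.12^2+1}<7/2$.

Let $y,y'$ be in the domain with $|y-y'|\le1/2$. Their minimizers $w,w'$ are then feasible for both problems. The quadratic part of each objective is $|\bar a|^2+|\bar z|^2$. So each of $E_y(w')-E_y(w)$ and $E_{y'}(w)-E_{y'}(w')$ is at least $|\bar a-\bar a'|^2+|\bar z-\bar z'|^2$. Adding the two inequalities,
$$|\bar a-\bar a'|^2+|\bar z-\bar z'|^2\le2\langle y-y',\bar a-\bar a'\rangle\le|y-y'|^2+|\bar a-\bar a'|^2.\qquad∎$$

An *$(L,\ell)$-local autoencoder for a set $G$ at scale $r$* is a pair of maps $f,q$ on $\{y:\operatorname{dist}(y,G)<r\}$ such that:

- $f$ is continuous with values in $\mathbb R^\ell$;
- $q$ has values in $\mathbb R^d$ and is constant on the fibers of $f$;
- $q$ is locally $L$-Lipschitz, and $|q(y)-y|\le Lr$.

The next lemma produces the product $Kk$. It uses $n$ blocks of dimension $b$. Each block costs two latent coordinates, while the Lipschitz constant only has to exceed a multiple of $b$.

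**Lemma 9.** *There is a universal $C_1$ with the following property. Let $S$ be finite with doubling dimension at most $m$. Let $n,b$ be positive integers with $nb\ge20m$, and let $L\ge C_1$ and $r>0$. There is a random $G\subset S$ that has an $(L,2n)$-local autoencoder at scale $r$ and satisfies*
$$\Pr(x\notin G)\le2e^{-nb/4}+(C_1b/L)^{n/4}\qquad\text{for every }x\in S.$$

*Proof.* Put $M=nb$, $t_0=10^8$, $\beta_0=t_0+2$, $C_1=2^{14}\beta_0$ and $\tau=512\beta_0/L<1$. Rescale so that $r=\tau/256$.

*Step 1: projection.* Let $\mathcal N$ be a maximal 1-separated subset of $S$. For $t\ge1$, a ball of radius $t$ contains at most $(4t)^m$ points of $\mathcal N$. Let $A$ be an $M\times d$ matrix with independent $N(0,1/M)$ entries. Divide $\mathbb R^M$ into $n$ blocks of dimension $b$. A subscript $J\subset\{1,\dots,n\}$ denotes restriction to the blocks in $J$.

Call $a\in\mathcal N$ *regular* if, for all $a'\in\mathcal N$,

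1. $|a-a'|\le16$ implies $|A(a-a')|\le32$;
2. $|a-a'|\ge t_0$ implies $|A_J(a-a')|>66$ for all $J$ with $|J|\ge n/2$.

We use the Chernoff bounds $\Pr(\chi_j^2\ge4j)\le e^{-j/2}$ and $\Pr(\chi^2_j\le\delta j)\le(e\delta)^{j/2}$. Condition 1 fails with probability at most $64^me^{-M/2}\le e^{-M/4}$. For fixed $J$ and $|a-a'|\ge t\ge t_0$, the inequality in condition 2 fails with probability at most $(200/t)^{M/2}$. Summing over $J$ and over dyadic annuli, condition 2 fails with probability at most
$$\sum_{t=t_0,2t_0,\dots}2^n(8t)^m(200/t)^{M/2}\le\sum_{t=t_0,2t_0,\dots}(8\cdot800^2/t)^{M/4}\le e^{-M/4}.$$

Apply Lemma 8 to the pairs $(a,Aa)$ with $a$ regular, taking $\alpha=2$ and $\beta=32$. This gives a locally 16-Lipschitz map $\Psi$. For each $x\in S$, fix in advance a point $a(x)\in\mathcal N$ with $|x-a(x)|<1$, and let $S'=\{x:a(x)\text{ is regular}\}$. For $x\in S'$, the map $\Psi$ is defined on $B(x,1)$, and $|\Psi(x)-Aa(x)|\le32$. Hence, for $x,x'\in S'$,
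$$|x-x'|>\beta_0\ \text{ and }\ |J|\ge n/2\quad\Longrightarrow\quad|\Psi_J(x)-\Psi_J(x')|>2.\tag{5}$$

*Step 2: cells.* Condition on $A$. Independently in each block $i$, draw successive uniform centers in a ball containing the 2-neighborhood of $\Psi_i(S')$. The cell of a center is its ball of radius $1/\sqrt n$ with all earlier balls removed. Stop when every point of $\Psi_i(S')$ has a center within distance $(1+\tau)/\sqrt n$.

Call $x$ *padded* in block $i$ if $B(\Psi_i(x),\tau/\sqrt n)$ lies in one cell. This holds if the first center within $(1+\tau)/\sqrt n$ of $\Psi_i(x)$ is within $(1-\tau)/\sqrt n$ of it. The probability of this is
$$\Big(\frac{1-\tau}{1+\tau}\Big)^b\ge1-2b\tau.$$
Let $G$ consist of the points of $S'$ that are padded in at least $3n/4$ blocks. A point of $S'$ is excluded with probability at most $2^n(2b\tau)^{n/4}=(C_1b/L)^{n/4}$. This proves the probability bound.

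*Step 3: encoding and decoding.* Define $\phi_i(z)=(\operatorname{dist}(z,P^c))_P$, where $P$ runs over the cells of block $i$. The cells are disjoint, so $\phi_i$ has at most one nonzero coordinate. It is 1-Lipschitz, because points $z,z'$ in different cells $P,P'$ satisfy $\operatorname{dist}(z,P^c)+\operatorname{dist}(z',P'^c)\le|z-z'|$. Therefore $F=(\phi_i\circ\Psi_i)_{i\le n}$ is locally 16-Lipschitz.

Let $x,x'\in G$ with $|x-x'|>\beta_0$. Cells have diameter at most $2/\sqrt n$, so by (5) the two points share a cell in fewer than $n/2$ blocks. In more than $n/4$ blocks, then, $x$ is padded and $x'$ is outside its cell. It follows that $|F(x)-F(x')|>\tau/2$.

Lemma 8 therefore applies to the pairs $(F(x),x)$, $x\in G$, with $\alpha=\tau/16$ and $\beta=\beta_0$. Let $\Gamma$ be the resulting map. If $x\in G$ and $|y-x|<r$, then $|F(y)-F(x)|<\tau/16$. Thus $q=\Gamma\circ F$ is defined on the required set. Its local Lipschitz constant is at most $256\beta_0/\tau\le L$, and $|q(y)-y|\le\beta_0+r\le2\beta_0=Lr$.

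Finally, assign distinct unit vectors $\omega_P\in\mathbb R^2$ to the cells, and put
$$f_i(y)=\sum_P\operatorname{dist}(\Psi_i(y),P^c)\,\omega_P.$$
The continuous map $f=(f_i)_{i\le n}$ into $\mathbb R^{2n}$ determines $F$, and hence $q$. ∎

Arbitrarily many scales can be combined at the latent cost of two.

**Lemma 10.** *Let $\Omega\subset\mathbb R^d$ be open and let $\rho:\Omega\to(0,\infty)$ be 1-Lipschitz. For each $j\in\mathbb Z$, let $(f_j,q_j)$ be an $(L,\ell)$-local autoencoder at scale $2^{j+2}$ whose domain contains $\{y\in\Omega:2^{j-1}\le\rho(y)\le2^{j+1}\}$. Then there is a locally Lipschitz $q:\Omega\to\mathbb R^d$ with*
$$|q(y)-y|\le8L\rho(y),\qquad\|\nabla q\|_{\rm op}\le25L\ \text{ a.e.},$$
*that is constant on the fibers of a continuous map $f_\Omega:\Omega\to\mathbb R^{2\ell+1}$.*

*Proof.* The functions $\chi_j=(1-|\log_2\rho-j|)_+$ form a locally finite partition of unity, with supports inside the respective domains. Put
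$$q=\sum_j\chi_jq_j,\qquad f_\Omega=\Big(\rho,\ \sum_{j\text{ even}}\chi_jf_j,\ \sum_{j\text{ odd}}\chi_jf_j\Big).$$
On the support of $\chi_j$, we have $|q_j(y)-y|\le8L\rho(y)$. Almost everywhere,
$$\nabla q=\sum_j\chi_j\nabla q_j+\sum_j(q_j-y)\otimes\nabla\chi_j,\qquad\sum_j|\nabla\chi_j|\le\frac2{\rho\log2}.$$
These give both bounds. The value of $\rho$ determines all the $\chi_j$, and at most one $\chi_j$ of each parity is nonzero. So $f_\Omega$ determines each active $f_j$, and hence $q$. ∎

We also use the following *factorization fact*. Let $f$ be a continuous proper map from a closed subset of $\mathbb R^d$ to $\mathbb R^k$. A continuous map into $\mathbb R^d$ that is constant on the fibers of $f$ equals $g\circ f$ for some continuous $g$ on $\mathbb R^k$. Indeed, $f$ is a quotient map onto its closed image, and Tietze's theorem extends the induced map.

### A.4 Proof of Theorem 4

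Replace $m$ by $\max(m,k)$. Put $e_0=e_{h_0}$ and
$$L=K/100,\qquad n=\lfloor k/10\rfloor,\qquad b=\lceil\sqrt\lambda\,m/k\rceil,\qquad\varepsilon=\lambda^{-k/400}.$$
For large $C$, we have $L\ge\max(C_1,1+K_0)$, so $e_0$ is $L$-Lipschitz. Also $n\ge k/20$, $nb\ge\sqrt\lambda\,m/20\ge20m$, and $b\le2K/\sqrt\lambda$. The failure probability in Lemma 9 is therefore at most
$$2e^{-\sqrt\lambda k/80}+(200C_1/\sqrt\lambda)^{k/80}\le\varepsilon\le1/20.$$

Suppose first that $\mathbb P$ has finite support, and let $S$ be the set of its atoms with $e_0>0$.

*Step 1: choosing the scales.* For $j\in\mathbb Z$, let $G_j\subset S$ be given by Lemma 9 at scale $2^{j+2}$. For $x\in S$, put $r_x=\varepsilon e_0(x)/L$. Let $S^*$ consist of the points $x$ that lie in $G_j$ for all $j$ with
$$r_x/2\le2^j\le e_0(x)/L.\tag{6}$$
There are at most $\log_2(4/\varepsilon)$ such $j$, so $\Pr(x\notin S^*)\le\varepsilon\log_2(4/\varepsilon)$.

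If $S^*$ is empty, take $h=h_0$. Otherwise define
$$\rho(y)=\min_{x\in S^*}\big(|y-x|+r_x\big),\qquad\Omega=\{y:8L\rho(y)<e_0(y)\}.$$
Let $y\in\Omega$, and let $x$ attain the minimum. Then
$$e_0(x)\ge e_0(y)-L\rho(y)>7L\rho(y).$$
In particular, $\Omega$ is bounded. If $2^{j-1}\le\rho(y)\le2^{j+1}$, then (6) holds, so $x\in G_j$, and $|y-x|<2^{j+2}$. Lemma 10 thus provides $q$ and $f_\Omega$ on $\Omega$.

*Step 2: merging with $h_0$.* Put
$$\theta=\min\Big\{1,\Big(\frac{e_0}{10L\rho}-1\Big)_+\Big\},\qquad h=(1-\theta)h_0+\theta q.$$
The support of $\theta$ is a compact subset of $\Omega$, so $h$ is well defined and locally Lipschitz on $\mathbb R^d$. On $\Omega$ we have $|q(y)-y|\le8L\rho(y)<e_0(y)$. Hence $e_h\le e_0$ everywhere.

Where $0<\theta<1$, we have $e_0<20L\rho$. There $|\nabla\theta|\le2.1/\rho$ almost everywhere, and $|q-h_0|\le28L\rho$. Elsewhere $\nabla\theta=0$ almost everywhere. It follows that $\|\nabla h\|_{\rm op}\le25L+59L\le K$ almost everywhere, so $h$ is $K$-Lipschitz.

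*Step 3: the latent dimension.* The map $\tilde f=(\theta,\theta f_\Omega)$, extended by zero, is continuous into $\mathbb R^{4n+2}$ and determines $\theta q$. Apply the factorization fact on a closed ball containing $\overline\Omega$ in its interior. This gives a continuous $\tilde g$ with $\theta q=\tilde g\circ\tilde f$ on the ball. The identity holds on all of $\mathbb R^d$, since $\tilde f$ and $\theta q$ vanish on the boundary and outside.

Writing $h_0=g_0\circ f_0$, we have
$$h=(1-\theta)\,g_0\circ f_0+\tilde g\circ\tilde f.$$
This is a continuous function of the code $(f_0,\tilde f)$, which has $k_0+4n+2\le k$ coordinates. Thus $h\in\mathcal H(K,k)$.

*Step 4: the error.* If $x\in S^*$, then $\rho(x)\le r_x$. Hence $\theta(x)=1$ and $e_h(x)\le8\varepsilon e_0(x)$. Averaging over the construction, some outcome satisfies
$$T_R(\mathbb P,h)\le\big(8\varepsilon+\varepsilon\log_2(4/\varepsilon)\big)T_R(\mathbb P,h_0)\le\tfrac12\lambda^{-k/800}\,T_R(\mathbb P,h_0),$$
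provided that $C$ is large.

For general $\mathbb P$, take $h=h_0$ if $T_R(\mathbb P,h_0)=0$. Otherwise, approximate $\mathbb P$ in $W_1$ by a finitely supported distribution on its support, and apply the construction to that distribution. Both error functions are $(K+1)$-Lipschitz, so a sufficiently close approximation loses at most a factor of two. ∎

### A.5 Proof of Theorem 5

We use the snowflake theorem of Bartal et al. (2011) in the following form. A Euclidean set $S$ of doubling dimension at most $m$, where $m\ge2$, has a map $\Phi:S\to\mathbb R^\ell$ with $\ell\le Cm\log m$ and
$$|x-x'|^{1/2}\le|\Phi(x)-\Phi(x')|\le2|x-x'|^{1/2}.$$
The statement for compact sets follows from the one for finite sets by a diagonal argument.

Fix $r>0$ and a maximal $r$-separated subset $\mathcal N$ of $S$. Apply Lemma 8 twice, with $a\in\mathcal N$:

- to the pairs $(a,\Phi(a))$, with $\alpha=2r$ and $\beta=8\sqrt r$, obtaining $\Psi$;
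- to the pairs $(\Phi(a),a)$, with $\alpha=9\sqrt r$ and $\beta=72^2r$, obtaining $\Gamma$.

The composition $\Gamma\circ\Psi$ is defined on the open $r$-neighborhood of $S$. It is locally 2304-Lipschitz and moves points by at most $5186r$. Thus $(\Psi,\Gamma\circ\Psi)$ is an $(L,\ell)$-local autoencoder for $S$ at scale $r$, with $L=6000$.

Apply Lemma 10 with $\Omega=\mathbb R^d\setminus S$ and $\rho=\operatorname{dist}(\cdot,S)$. Set $h=q$ on $\Omega$ and $h=\mathrm{id}$ on $S$. If the segment $[y,y']$ avoids $S$, then $|h(y)-h(y')|\le25L|y-y'|$. If it meets $S$, then $\rho(y)+\rho(y')\le|y-y'|$, and so $|h(y)-h(y')|\le(1+8L)|y-y'|$. Hence $h$ is $25L$-Lipschitz.

Extend $\Phi$ continuously to $\mathbb R^d$. The map $f_\Omega$ is bounded near $S$, so $\rho f_\Omega$ extends continuously by zero. The code $f=(\Phi,\rho f_\Omega)$ takes values in $\mathbb R^{3\ell+1}$. It has $\rho^2$ as a coordinate, so it is proper and determines $\rho$. Off $S$ it determines $f_\Omega$, and on $S$ it determines the input. Therefore $h$ is constant on its fibers, and the factorization fact completes the proof. ∎

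### A.6 Proof of Theorem 1

Theorem 5 gives $h_0\in\mathcal H(K_0,k_0)$ that fixes $S$, with $K_0$ universal and $k_0\le k/2$. Both objectives therefore attain the minimum $0$. Part (a) follows from (1) and (3), since $\mathbb ER\ge\mathbb E|\xi|$ and (3) holds conditionally on the ball. Part (c) follows from Theorem 3.

For (b), note that $e_{h_0}\le(1+K_0)\operatorname{dist}(\cdot,S)$. Apply Theorem 4 to $h_0$ and $\mathbb P^{(1)}$. The resulting $h$ still fixes $S$, so it minimizes both objectives. It satisfies
$$T_R(\mathbb P^{(1)},h)\le(1+K_0)\,\lambda^{-ck}\,\mathbb E\operatorname{dist}(X^{(1)},S).$$
The factor $1+K_0$ is absorbed by halving $c$ and enlarging $C$. Finally, every minimizer of $T_R(\mathbb P^{(0)},\cdot)$ also minimizes $T_W(\mathbb P^{(0)},\cdot)$, and $T_W\le T_R$. Hence $\Delta_W\le\Delta_R$. ∎
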